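\documentclass[onecolumn]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{The Exact Privacy of Sample and Threshold:\\ Every sampling rate, and optimal histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated system can publish a private histogram without adding noise, by sampling each client with probability $p$ and suppressing the counts that fall below a threshold $\tau$.
Existing analyses give only an upper bound on the privacy parameter $\delta$, and only when $p\le 1-e^{-\eps}$.
We determine the best $\delta$ exactly, for every $p$, $\tau$ and $\eps$: it equals that of subtracting negative binomial noise from a count.
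The known bound therefore holds with no restriction on $p$, and in its usual range it is loose by a factor of $\Theta(\tau^{3/2}/\eps)$.
Higher sampling rates reduce the worst-case error on $n$ clients from order $n^{1/2}$ to order $n^{1/3}$, which is optimal for one histogram.
Combining $O(\log n)$ rates reduces it to $O(\log(1/\delta)/\eps)$, matching the best sparse histograms that add noise.
We also find the exact exponent of $\delta$ when a client affects several buckets.
\end{abstract}

\section{\uppercase{Introduction}}

Counting how many people hold each value is the first step of many private analyses, including heavy hitters, quantiles and range queries.
The usual way to protect the counts is to perturb them, either at a trusted curator \citep{DMNS,Korolova} or through anonymous messages from the clients \citep{GKMP}.
Sample-and-threshold is an alternative in which nothing is added.
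Each client takes part with probability $p$, and an aggregator publishes the sampled counts that reach a threshold $\tau$.
The main theorem of \citet{BC} shows that this gives $(\eps,\delta)$-differential privacy (DP) with
\begin{equation}\label{eq:old}
\delta=e^{-\tau I(\eps)}\quad\text{provided that}\quad p\le 1-e^{-\eps},
\qquad\text{where}\quad I(\eps)=\frac{\mathrm{KL}(q\|p)}{q},\quad q=1-(1-p)e^{-\eps}.
\end{equation}
\citet{LQS} had earlier given a binomial tail bound under the same restriction on $p$, and the restriction persists in recent systems \citep{Nebula}.
It is costly: at $\eps=0.1$, more than 90\% of the clients must be discarded, however large the threshold.

In this paper, we compute the privacy of the mechanism exactly.
The restriction turns out to be unnecessary, and removing it changes the accuracy that sampling and thresholding can achieve.

\paragraph{Our contributions.}
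\begin{itemize}
\itemsep0em
\item We give the smallest valid $\delta$ for every $p$, $\tau$ and $\eps$ (Theorem~\ref{thm:exact}). It does not decrease if the counts are withheld and only the surviving items are named.
\item We show that $\delta\le p\,e^{-(\tau-1)I(\eps)}<e^{-\tau I(\eps)}$ at every rate. For $\eps\le1$, we give a closed form for $\delta$ that is correct up to absolute constants (Theorem~\ref{thm:closed}).
\item We show that the best error of one histogram grows as $n^{1/3}$, whereas the rates allowed by \eqref{eq:old} force $n^{1/2}$ (Theorem~\ref{thm:one}). With several rates, the error is independent of $n$ and optimal (Theorem~\ref{thm:ladder}).
\item We extend the analysis to a client who changes value, holds several items, or appears at several levels of a trie (Theorem~\ref{thm:multi}).
\end{itemize}
The main idea is to change the random variable under study.
Earlier proofs fix the number of copies of an item and ask how many are sampled.
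We fix the number sampled at $\tau$, and ask how many copies must be examined to get there.
This waiting time does not depend on the input, and it acts as additive noise from which the whole output can be simulated.

\section{\uppercase{Preliminaries}}

A dataset $D$ lists one item for each client, and each item names a bucket.
Fix $p\in(0,1)$ and an integer $\tau\ge1$.
For a bucket that holds $k$ items, \emph{sample-and-threshold} draws $S\sim\Bin(k,p)$, independently of the other buckets.
It outputs $S$ if $S\ge\tau$, in which case the bucket is \emph{reported}, and it outputs $0$ otherwise.

For discrete random variables $X,Y$ and $\eps\ge0$, let
\[
\Delta_\eps(X\|Y)=\max_{E}\big(\Pr[X\in E]-e^\eps\Pr[Y\in E]\big)=\sum_x\big(\Pr[X=x]-e^\eps\Pr[Y=x]\big)_+ .
\]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Delta_\eps(\mathcal M(D)\|\mathcal M(D'))\le\delta$ for all neighboring $D,D'$.
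Neighbors differ by adding or removing one client, which is the comparison made in the proof of \eqref{eq:old}.
Changing a client's value is treated in Section~\ref{sec:multi}.
We write $\delta^*$ for the smallest $\delta$ for which sample-and-threshold is $(\eps,\delta)$-DP.

The notation $x\asymp y$ means that $x/y$ lies between two positive absolute constants.
We use post-processing and basic composition \citep{DR}, and the Chernoff bound $\Pr[\Bin(k,p)\le kp/2]\le e^{-kp/8}$.
We also use Theorem~1.1 of \citet{BMM}: an integer random variable with a log-concave mass function $g$ and variance $\sigma^2$ satisfies
\begin{equation}\label{eq:bmm}
(1+12\sigma^2)^{-1/2}\le\max_m g(m)\le 2(1+4\sigma^2)^{-1/2}.
\end{equation}
This applies to binomial and negative binomial distributions.

\paragraph{Computational model.}
We keep the model of \citet{BC}.
The clients' sampling coins are independent and secret.
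An aggregator, such as a secure enclave or a multiparty computation, counts the submitted items and applies the threshold.
The analyst sees only its output.
The aggregator is deterministic in all of our results.

\section{\uppercase{Sampling-Based Histograms at Every Rate}}

\subsection{Exact Privacy Results}

Write $t=\tau-1$.
In a sequence of independent trials with success probability $p$, let $N$ be the position of the $\tau$-th success.
Its mass function and distribution function are
\[
f(m)=\binom{m-1}{t}p^\tau(1-p)^{m-\tau}\quad(m\ge\tau),\qquad F(k)=\Pr[N\le k]=\Pr[\Bin(k,p)\ge\tau],
\]
with $f(m)=0$ for $m<\tau$.
Let $K$ be the random map that sends an integer $z$ to $0$ if $z<0$, and to $\tau+\Bin(z,p)$ if $z\ge0$.

\begin{lemma}\label{lem:sim}
The output for a bucket with $k$ items is distributed as $K(k-N)$.
\end{lemma}
\begin{proof}
Use the first $k$ trials as the sampling coins.
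If $N>k$, fewer than $\tau$ items are sampled and the output is $0$.
If $N\le k$, the first $N$ trials contain exactly $\tau$ successes.
Given $N$, the other $k-N$ trials are still independent with success probability $p$.
\end{proof}

Neither $K$ nor $N$ depends on $k$, so the mechanism is a post-processing of the noisy count $k-N$.
To compare $N$ with its shift, define for real $s$
\[
q_s=1-(1-p)e^{-s},\qquad\text{and}\qquad k_s=1+\lfloor t/q_s\rfloor\quad\text{when } q_s>0 .
\]

\begin{lemma}\label{lem:ratio}
Let $m\ge\tau$. If $q_s>0$, then $f(m)\ge e^sf(m-1)$ if and only if $m\le k_s$. If $q_s\le0$, the inequality always holds.
\end{lemma}

Proofs that do not follow their statements are given in the Appendix.

\begin{theorem}\label{thm:exact}
For every $p\in(0,1)$, $\tau\ge1$ and $\eps\ge0$, we have $\delta^*=\max\{\delta_+,\delta_-\}$, where
\begin{align*}
\delta_+&=\Delta_\eps(N\|N+1)=F(k_\eps)-e^\eps F(k_\eps-1),\\
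\delta_-&=\Delta_\eps(N+1\|N)=\begin{cases}
\big(1-F(k_{-\eps}-1)\big)-e^\eps\big(1-F(k_{-\eps})\big)&\text{if }p>1-e^{-\eps},\\
0&\text{otherwise.}\end{cases}
\end{align*}
The same value is optimal for the mechanism that releases only the set of reported buckets.
\end{theorem}
\begin{proof}
We first evaluate the two divergences.
By Lemma~\ref{lem:ratio}, the term $f(m)-e^\eps f(m-1)$ is non-negative for $m\le k_\eps$ and negative afterwards.
Summing over $m\le k_\eps$ gives $\delta_+$.
Next, $f(m)>e^\eps f(m+1)$ holds exactly when $q_{-\eps}>0$ and $m\ge k_{-\eps}$.
The condition $q_{-\eps}>0$ is the same as $p>1-e^{-\eps}$, and summing over $m\ge k_{-\eps}$ gives $\delta_-$.

\textbf{Upper bound.}
Neighboring inputs have $k$ and $k-1$ items in one bucket, and agree elsewhere.
By Lemma~\ref{lem:sim}, the outputs for that bucket are obtained by applying the same random map $z\mapsto K(k-z)$ to $N$ and to $N+1$.
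The other buckets are independent of it and have the same distribution under both inputs.
By post-processing, the divergence is at most $\delta_+$ in one direction and at most $\delta_-$ in the other.

\textbf{Lower bound.}
Take $k=k_\eps$.
The bucket is reported with probabilities $F(k_\eps)$ and $F(k_\eps-1)$, so $\delta^*\ge\delta_+$.
If $q_{-\eps}>0$, take $k=k_{-\eps}$ and the event that the bucket is not reported, which gives $\delta^*\ge\delta_-$.
Both events depend only on the set of reported buckets.
\end{proof}

The formula can be evaluated directly, but a closed form shows better how the parameters interact.
For $q_s>0$, put
\[
u(s)=\frac{1-q_s}{q_s},\qquad V(s)=\frac{1-q_s}{q_s^2},\qquad I(s)=\ln\frac{q_s}{p}-s\,u(s)=\frac{\mathrm{KL}(q_s\|p)}{q_s},
\]
and let $I(s)=\infty$ if $q_s\le0$.
At $s=\eps$ this is the exponent in \eqref{eq:old}.

\begin{lemma}\label{lem:rate}
The function $V$ is decreasing, and $I(s)=\int_0^s xV(x)\,dx$ whenever $q_s>0$. For $s>0$,
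\[
V(s)s^2/2\le I(s)\le V(0)s^2/2,\qquad I(s)\le I(-s),\qquad I(s)<\ln(1/p).
\]
Moreover, $I(s)\asymp(1-p)\ln(1+s^2/p^2)$ if $s\le1$, and $I(s)\ge(1-p)s^2/(8p^2)$ if $s\le p/2$.
\end{lemma}

\begin{theorem}\label{thm:closed}
For every $p\in(0,1)$, $\tau\ge1$ and $\eps>0$,
\begin{equation}\label{eq:simple}
\delta^*\le p\,e^{-tI(\eps)}<e^{-\tau I(\eps)} .
\end{equation}
If also $\eps\le1$ and $\tau\ge2$, then
\begin{equation}\label{eq:sharp}
\delta^*\asymp\frac{p\,e^{-tI(\eps)}}{\sqrt{1+t(1-q_\eps)}\;\big(1+t\eps^2V(\eps)\big)} .
\end{equation}
\end{theorem}

\citet{BC} recommend the rate $p=\alpha(1-e^{-\eps})$ for a constant $\alpha\le 1$.
With this choice, $q_\eps=\Theta(\eps)$, while $1-q_\eps$ and $I(\eps)$ are $\Theta(1)$.
So \eqref{eq:sharp} becomes $\delta^*=\Theta(\eps\,\tau^{-3/2}e^{-\tau I(\eps)})$.
For general $p$, inverting \eqref{eq:sharp} gives the required threshold with its leading constant.

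\begin{corollary}\label{cor:tau}
Let $0<\eps\le1$ and $\Lambda=\ln(\min\{p,\eps\}/\delta)\ge1$.
For an absolute constant $C$, the least threshold $\tau^*$ that gives $(\eps,\delta)$-DP satisfies
\[
\frac{\Lambda-\frac32\ln\Lambda-C}{I(\eps)}\le\tau^*-1\le\left\lceil\frac{\Lambda+C}{I(\eps)}\right\rceil .
\]
\end{corollary}

\paragraph{Numeric Example.}
Take $\eps=1$, $p=0.1$ and a target of $\delta=10^{-8}$.
The bound \eqref{eq:old} needs $\tau=14$, and the simplified rule of \citet{BC} uses $\tau=20$.
For $\tau=10$ we have $k_\eps=14$, $F(14)=684.0415\cdot10^{-10}$, $F(13)=214.93\cdot10^{-10}$ and $\delta_-=0$.
Hence $\delta^*\approx9.98\cdot10^{-9}$, and $\tau=10$ suffices.
For $\eps=0.1$ and $p=1/2$, the bound \eqref{eq:old} does not apply.
Here $I(\eps)\approx0.00828$, and \eqref{eq:simple} shows that $\tau=2200$ meets the same target.

\subsection{Accuracy of One Histogram}

Raising $p$ lowers the sampling error and raises the threshold.
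We can now find the best balance.
The \emph{error} of a mechanism with an estimator is the largest root mean squared error of an estimated bucket count, over all buckets and all inputs with at most $n$ clients.

\begin{theorem}\label{thm:one}
Let $0<\eps\le1$, let $\Lambda=\ln(\eps/\delta)$ exceed a sufficiently large constant, and let $n\ge\Lambda^2/\eps$.
Over all estimators and all $(p,\tau)$ that give $(\eps,\delta)$-DP, the least error of sample-and-threshold is
$\Theta\big((n\Lambda/\eps^2)^{1/3}\big)$.
If $p\le1-e^{-\eps}$, every estimator has error $\Omega(\sqrt{n/\eps})$.
\end{theorem}
\begin{proof}
Let $\omega=p/(1-p)$, $R=(n\Lambda/\eps^2)^{1/3}$ and $\omega^*=(n\eps^4/\Lambda^2)^{1/3}$.
The assumptions give $\omega^*\ge\eps$ and $\Lambda\le R\le n$, and we have $\Lambda\omega^*/\eps^2=\sqrt{n/\omega^*}=R$.
If $\omega\ge\eps$, then $p\ge\eps/2$, so $I(\eps)\asymp(1-p)\eps^2/p^2$ by Lemma~\ref{lem:rate}.
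Corollary~\ref{cor:tau} then gives
\begin{equation}\label{eq:odds}
\tau^*/p\asymp\Lambda\omega/\eps^2 .
\end{equation}

For the upper bound, take $\omega=\omega^*$ and $\tau=\tau^*$, and divide the output by $p$.
Thresholding moves this estimate by less than $\tau/p$, and sampling gives it variance at most $n/\omega$.
The error is thus $O(R)$.

For the lower bounds, suppose that counts $k$ and $k+h\le n$ produce outputs at total variation distance at most $1/2$.
On one of them, any estimator is off by at least $h/2$ with probability at least $1/4$, so its error is at least $h/4$.

\textbf{Case 1.} $\omega\ge\omega^*$.
Take $k=0$ and $h=\lfloor\min\{n,\tau/(2p)\}\rfloor$.
The distance is $F(h)\le hp/\tau\le1/2$, and $h=\Omega(R)$ by \eqref{eq:odds}.

\textbf{Case 2.} $\omega\le\omega^*$.
Since the binomial is unimodal, the distance between $\Bin(j,p)$ and $\Bin(j+1,p)$ is $p\max_v\Pr[\Bin(j,p)=v]$.
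By \eqref{eq:bmm}, this is at most $\sqrt{\omega/j}$.
So we can take $k=\lceil n/2\rceil$ and $h=\lfloor\min\{n/2,\sqrt{n/(8\omega)}\}\rfloor=\Omega(R)$.

Finally, $p\le1-e^{-\eps}$ implies $\omega\le2\eps$, and then the choice made in Case 2 gives $h=\Omega(\sqrt{n/\eps})$.
\end{proof}

\subsection{Optimal Accuracy from Several Rates}

One rate cannot suit both small and large buckets, so we use a \emph{ladder} of rates.
Let $\lambda=\ln(1/\delta)$ and $A=C\lambda/\eps$, for a sufficiently large absolute constant $C$.
Level $j\ge0$ runs sample-and-threshold with fresh coins and with parameters
\[
\omega_j=\eps\,4^j,\qquad p_j=\frac{\omega_j}{1+\omega_j},\qquad\tau_j=\lceil p_jA\,4^j\rceil .
\]
The outputs of all levels are released.
A level with $\tau_j>n$ never reports anything, so only $O(\log n)$ levels need to be run.
To estimate a count, we take the highest level $j$ that reports the bucket and divide its output by $p_j$.
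If no level reports it, the estimate is $0$.

\begin{theorem}\label{thm:ladder}
For $0<\eps\le1$ and $0<\delta\le1/2$, the ladder is $(\eps,\delta)$-DP and has error $O(\lambda/\eps)$.
On buckets with at least $4A$ items, the root mean squared error is $O(\sqrt\lambda/\eps)$.
\end{theorem}
\begin{proof}
We use throughout that $p_j\ge\eps/2$.

\textbf{Privacy.}
Fix neighboring inputs with $k$ and $k-1$ items in some bucket.
Since this pair is fixed, we may divide the privacy budget among the levels in a way that depends on $k$.
Call level $j$ \emph{high} if $A4^j>4k$, and \emph{low} otherwise.

At a high level, $kp_j\le\tau_j/4$.
Under either input, the bucket is reported with probability at most
$\binom{k}{\tau_j}p_j^{\tau_j}\le(e/4)^{\tau_j}\le(e/4)^{C\lambda4^j/2}$.
This also bounds the total variation distance between the two outputs of the level.

If there are low levels, let $j^*$ be the highest of them, and consider $j=j^*-i$.
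Then $k\ge A4^{j+i}/4$, and so $kp_j\ge C\lambda4^i/8$.
Give this level the budget $\eps_i=(\eps/4)(2/3)^i\le p_j/2$, and set $t'=\lfloor(k-1)p_j/2\rfloor\ge kp_j/8$.
Let $S,S'$ be the sampled counts under the two inputs, in either order.
Applying \eqref{eq:simple} with the threshold $t'+1$, we have for any event $E$,
\[
\Pr[S\in E]\le\Pr[S\in E,\ S>t']+\Pr[S\le t']\le e^{\eps_i}\Pr[S'\in E]+e^{-t'I(\eps_i)}+e^{-kp_j/16},
\]
where $I$ is taken at rate $p_j$.
By Lemma~\ref{lem:rate},
\[
t'I(\eps_i)\ge\frac{k\eps_i^2}{64\,\omega_j}\ge\frac{C\lambda}{4096}\left(\frac{16}{9}\right)^i .
\]
The output of the level is a function of its sampled count, so it obeys the same bound.

We now compose the levels.
The budgets satisfy $\sum_i\eps_i\le\eps$, and the additive terms sum to at most
\[
\sum_{j\ge0}(e/4)^{C\lambda4^j/2}+\sum_{i\ge0}\Big(e^{-C\lambda(16/9)^i/4096}+e^{-C\lambda4^i/128}\Big).
\]
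Since $\lambda\ge\ln2$, this is at most $e^{-\lambda}=\delta$ when $C$ is large enough.

\textbf{Accuracy.}
Let $S_j$ be the sampled count at level $j$ for a bucket with $k$ items, and let $W_j=(S_j/p_j-k)^2$, so that $\E W_j=k/\omega_j$.
If $k<4A$, the squared error is at most $k^2+\sum_jW_j$, whose mean is $O(A^2)$.

Otherwise, let $r$ be the largest index with $4A4^r\le k$.
Level $r$ misses the bucket only if $S_r<kp_r/4$, which has probability at most $e^{-\eps k/16}$.
The squared error is at most
\[
\sum_{j\ge r}W_j+\mathbf 1[\text{level $r$ misses}]\Big(k^2+\sum_{j<r}W_j\Big).
\]
The first sum has mean $O(k/\omega_r)=O(A/\eps)$.
By independence of the levels, the second term has mean $O\big(e^{-\eps k/16}(k^2+k/\eps)\big)=O(1/\eps^2)$.
The total is $O(\lambda/\eps^2)$.
\end{proof}

\paragraph{Remark.}
The error $O(\lambda/\eps)$ is optimal among all private mechanisms that never report an absent item, by a standard argument \citep{DVGM,CGSS}.
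If $\pi_k$ is the probability of reporting an item with $k$ copies, then $\pi_0=0$ and $\pi_k\le e^\eps\pi_{k-1}+\delta$.
Hence $\pi_k\le\delta e^{k\eps}/\eps$, which is at most $1/2$ for $k=\lfloor\eps^{-1}\ln(\eps/2\delta)\rfloor$.
This forces error $\Omega(\lambda/\eps)$ when $\delta\le\eps^2/100$ and $n\ge k$.

\section{\uppercase{Changed Values, Heavy Hitters and Quantiles}}\label{sec:multi}

We next allow a client to affect several buckets.
Consider a protocol that releases a sequence of sample-and-threshold histograms with parameters $(p,\tau)$.
It may choose each histogram from the earlier outputs, and it uses a fresh coin for each client in each bucket.
Say that inputs $D,D'$ have \emph{type} $(a,b)$ if, along every transcript, their true counts agree except in at most $a$ buckets where $D$ has one more item, and at most $b$ where $D$ has one fewer.
Let $\delta_{a,b}(\eps)$ be the supremum of $\Delta_\eps$ between the two transcripts, over all such protocols and inputs.

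Changing a client's value in one histogram has type $(1,1)$.
The heavy hitter and quantile protocols of \citet{BC} build a trie from $L$ histograms, so adding or removing a client has type $(L,0)$ or $(0,L)$.
The same holds for a client with up to $L$ distinct items that are sampled separately.

Let $\rho(m)=\ln\big(f(m)/f(m-1)\big)$ for $m\ge\tau$, with $\rho(\tau)=\infty$.

\begin{theorem}\label{thm:multi}
Let $\ell=a+b\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(i)] Let $X_1,\dots,X_\ell$ be independent, with $X_i\sim\rho(N)$ for $i\le a$ and $X_i\sim-\rho(N+1)$ for $i>a$. Then
$\delta_{a,b}(\eps)\le\E\big(1-e^{\eps-\sum_iX_i}\big)_+$.
\item[(ii)] For fixed $p$, $\eps$, $a\ge1$ and $b$,
\[
\lim_{\tau\to\infty}\frac1\tau\ln\frac1{\delta_{a,b}(\eps)}=I_{a,b}(\eps):=\inf\Big\{\sum_{i\le a}I(s_i)+\sum_{i>a}I(-s_i)\ :\ s_i\ge0,\ \sum_{i\le\ell}s_i\ge\eps\Big\}.
\]
\item[(iii)] For an absolute constant $C$, if $\eps\le1$, $0<\delta\le\eps/2$ and
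\[
t\ge\frac{C}{1-p}\left(\ln\frac\ell\delta+\frac{\ell p^2}{\eps^2}\ln\frac1\delta\right),
\]
then $\delta_{a,b}(\eps)\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (i)]
Take independent $Z_1,\dots,Z_\ell$.
For $i\le a$, let $Z_i\sim N$ under $D$ and $Z_i\sim N+1$ under $D'$.
For $i>a$, exchange the two distributions.
A simulator that knows both inputs runs the protocol as follows.
It samples a bucket directly if its two counts agree.
If they are $k$ and $k-1$, it takes the next unused $Z_i$ of the matching sign and outputs $K(k-Z_i)$.
By Lemma~\ref{lem:sim}, this produces the correct transcript distribution under each input.
So $\delta_{a,b}(\eps)$ is at most the divergence between the two distributions of $(Z_1,\dots,Z_\ell)$.
Under $D$, their log-likelihood ratio is distributed as $\sum_iX_i$, which gives the stated expression.
\end{proof}

For a trie with $L$ levels, part (iii) allows $p=\min\{1/2,\eps/\sqrt L\}$ with $\tau=O(\ln(L/\delta))$, and any higher rate with a larger threshold.
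In contrast, \eqref{eq:old} needs $p=O(\eps/L)$ under basic composition, or $p=O(\eps/\sqrt{L\ln(1/\delta)})$ under advanced composition, whatever the threshold.
The second term in (iii) cannot be improved by more than a constant as $\delta\to0$.
Indeed, Lemma~\ref{lem:rate} gives $I_{\ell,0}(\eps)\le\ell I(\eps/\ell)\le(1-p)\eps^2/(2\ell p^2)$, and part (ii) applies.

\paragraph{Remark.}
The function $s\mapsto I(\eps-s)+I(-s)$ has derivative $-\eps V(\eps)<0$ at $s=0$, so $I_{1,1}(\eps)<I(\eps)$.
For $a=b=1$, the lower bound in (ii) is attained by changing one client's value in a single histogram.
Thus \eqref{eq:old} must be read as a statement about adding or removing a client.
For a changed value it fails once $\tau$ is large, and the correct exponent is $I_{1,1}(\eps)$.

\section{\uppercase{Related work}}

\paragraph{Sampling and DP.}
\citet{CM} showed that a small random sample is private when the data has few rare values.
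\citet{LQS} combined sampling with $k$-anonymization.
For $p\le1-e^{-\eps}$, their $\delta$ is the maximum of $\Pr[\Bin(k,p)>q_\eps k]$ over $k\ge\lceil\tau/q_\eps\rceil-1$.
The first of these terms is at least $F(k_\eps)$, so Theorem~\ref{thm:exact} improves on it by at least $e^\eps F(k_\eps-1)$.
The crowd-blending analysis of \citet{GHLP} covers more mechanisms, but also gives a privacy parameter of at least $\ln(1/(1-p))$.
The bound \eqref{eq:old} of \citet{BC}, which builds on \citet{TrieHH}, is our starting point, and it is the guarantee used by Nebula \citep{Nebula}.
\citet{BR} compute privacy curves for sampled counts in a different model, where the data is itself random.
We know of no earlier exact worst-case analysis of sample-and-threshold.

\paragraph{Negative binomial noise.}
Explicit negative binomial noise has been used for counting in the shuffle model \citep{GKMP} and for private padding \citep{CHM}.
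The identity between binomial and negative binomial tails is classical.
What we add is that this noise is already present in sample-and-threshold, and that it accounts for its privacy exactly.
We use the privacy profile viewpoint of \citet{BBG}.
The simulation in Theorem~\ref{thm:multi}(i) follows the approach to composition of \citet{KOV} and \citet{ZDW}.

\paragraph{Histograms and heavy hitters.}
Adding noise and then thresholding gives error $O(\log(1/\delta)/\eps)$ \citep{Korolova}.
Optimal reporting probabilities were found by \citet{DVGM} and \citet{CGSS}, and under R\'enyi DP by \citet{HM}.
These methods need a randomized aggregator.
Theorem~\ref{thm:ladder} matches the optimal order of error using only the clients' sampling coins.
Its geometric levels are borrowed from streaming algorithms such as that of \citet{FM}.
For classifying the heavy nodes of a deep tree, a curator that adds noise can obtain a much milder dependence on the depth than Section~\ref{sec:multi} gives \citep{BCXY}.

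\section{\uppercase{Concluding Remarks}}

Sampling and thresholding hides a client as well as negative binomial noise does, and no better.
This settles the privacy of the mechanism when a client is added or removed, and shows that a threshold can compensate for any sampling rate below one.
The gains in accuracy from high rates require contacting most of the population, so they apply when privacy limits the sample size and communication does not.

Two questions remain.
When a client affects several buckets, we have a computable upper bound and the exact exponent of $\delta$, but not its exact value.
We have also not optimized the constants in the ladder or tested it experimentally, and it would be useful to know how close it can come to the optimal reporting probabilities.

\appendix
\section{Deferred technical material}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
For $m>\tau$, we have $f(m)/f(m-1)=(1-p)(m-1)/(m-\tau)$.
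This is at least $e^s$ if and only if $(1-q_s)(m-1)\ge m-1-t$, that is, $q_s(m-1)\le t$.
For $m=\tau$ the inequality is trivial, and $k_s\ge\tau$ whenever $q_s>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Since $dq_s/ds=1-q_s$, we have $(\ln q_s)'=u(s)$ and $u'(s)=-V(s)$.
Hence $I'(s)=sV(s)$, and $I(0)=0$.
Expanding in powers of $1-q_s$ gives
\begin{equation}\label{eq:series}
u(s)=\sum_{i\ge1}(1-p)^ie^{-is},\qquad V(s)=\sum_{i\ge1}i(1-p)^ie^{-is}.
\end{equation}
So $V$ is decreasing, which gives both quadratic bounds and $I(s)\le I(-s)$.
For $s>0$, we also have $I(s)<\ln(q_s/p)<\ln(1/p)$.
For $0\le x\le1$,
\begin{equation}\label{eq:qbounds}
\max\{p,x/2\}\le q_x\le p+x,\qquad(1-p)/e\le1-q_x\le1-p .
\end{equation}
Thus $V(x)\asymp(1-p)/(p^2+x^2)$, and integrating $xV(x)$ gives the logarithmic estimate.
The last claim follows from $V(p/2)\ge(1-p)e^{-1/2}/(3p/2)^2\ge(1-p)/(4p^2)$.
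\end{proof}

The remaining proofs use exponential tilting.
For $q_s>0$, let $g_s$ be the mass function of $N$ when $p$ is replaced by $q_s$.
Define $\theta_s\in[0,1)$ by $k_s-\tau=\lfloor tu(s)\rfloor=tu(s)-\theta_s$.

\begin{lemma}\label{lem:tilt}
If $q_s>0$, then $k_s$ is a mode of $g_s$, and
\begin{equation}\label{eq:tilt}
f(m)=g_s(m)\,(p/q_s)^\tau e^{s(m-\tau)},\qquad f(k_s)=p\,\beta_s\,e^{-s\theta_s-tI(s)},
\end{equation}
where $\beta_s=\Pr[\Bin(k_s-1,q_s)=t]\asymp(1+t(1-q_s))^{-1/2}$.
\end{lemma}
\begin{proof}
The first identity follows from $1-p=(1-q_s)e^s$.
Together with Lemma~\ref{lem:ratio}, it shows that $k_s$ is a mode.
The second identity is the first at $m=k_s$, since $g_s(k_s)=q_s\beta_s$.
The variance of $g_s$ is $\tau V(s)$, so \eqref{eq:bmm} gives $\beta_s\asymp(q_s^2+\tau(1-q_s))^{-1/2}$.
Finally, $3/4\le q_s^2+1-q_s\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}, bound \eqref{eq:simple}]
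The strict inequality is $I(\eps)<\ln(1/p)$.
By Theorem~\ref{thm:exact} and \eqref{eq:tilt}, $\delta_+\le f(k_\eps)\le pe^{-tI(\eps)}$.
It remains to bound $\delta_-\le f(k_{-\eps})$ when $q_{-\eps}>0$.
Write $tu(-\eps)=j+\theta$, where $j=k_{-\eps}-\tau$ and $\theta=\theta_{-\eps}$.
If $j=0$, then $f(k_{-\eps})=p^\tau\le pe^{-tI(\eps)}$.

Suppose $j\ge1$, so that also $t\ge1$.
Let $c_v=\Pr[\Bin(t+j,q_{-\eps})=v]$.
Then
\[
c_{t-1}c_{t+1}=c_t^2\,\frac{tj}{(t+1)(j+1)}\ge\frac{c_t^2}{4}.
\]
Hence $c_{t-1}+c_{t+1}\ge c_t$, and so $\beta_{-\eps}=c_t\le1/2$.
Next, \eqref{eq:series} gives
\[
I(-\eps)-I(\eps)=\sum_{i\ge1}(1-p)^i\,2\cosh(i\eps)\Big(\eps-\frac{\tanh(i\eps)}{i}\Big)\ge u(-\eps)\,(\eps-\tanh\eps),
\]
where we used $2\cosh(i\eps)\ge e^{i\eps}$ and $\tanh(i\eps)\le i\tanh\eps$.
Since $tu(-\eps)\ge1+\theta\ge2\theta$, we obtain
\[
\eps\theta-t\big(I(-\eps)-I(\eps)\big)\le\theta\,(2\tanh\eps-\eps)\le\sqrt2-\ln(1+\sqrt2)<\ln2 .
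\]
The middle step uses that $2\tanh\eps-\eps$ is largest at $\sinh\eps=1$.
Substituting into \eqref{eq:tilt} gives $f(k_{-\eps})\le pe^{-tI(\eps)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}, estimate \eqref{eq:sharp}]
Write $q,k,g,\theta$ for $q_\eps,k_\eps,g_\eps,\theta_\eps$, and let $v=tV(\eps)$.
We show that $\delta_+$ has the stated order, and that $\delta_-$ is at most of that order.

Define a random integer $J\ge0$ by $\Pr[J\ge i]=g(k-i)/g(k)$.
By \eqref{eq:tilt},
\[
\delta_+=\frac{f(k)}{g(k)}\sum_{i\ge0}e^{-\eps i}\big(g(k-i)-g(k-i-1)\big)=f(k)\,\E e^{-\eps J}.
\]
Since $\eps\le1$, Lemma~\ref{lem:tilt} gives $f(k)\asymp pe^{-tI(\eps)}/\sqrt{1+t(1-q)}$.
We therefore need to show that $\E e^{-\eps J}\asymp1/(1+\eps^2v)$.
For $0\le i\le k-\tau$, put $m=k-i$, so that $m-1=t/q-\theta-i$.
Then
\begin{equation}\label{eq:hazard}
\Pr[J=i\mid J\ge i]=\frac{t-q(m-1)}{(1-q)(m-1)}=\frac{i+\theta}{v}\cdot\frac{1}{1-q(i+\theta)/t}.
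\end{equation}
This is at least $i/v$, so $\Pr[J>i]\le e^{-i^2/(2v)}$ for all $i\ge0$.
Taking $i=\lceil1/\eps\rceil$ gives
\[
\E e^{-\eps J}\ge e^{-2}\big(1-e^{-1/(2\eps^2v)}\big)\ge\frac{e^{-2}}{1+2\eps^2v}.
\]
In the other direction, we claim that $\Pr[J<i]\le4i^2/v$ for every $i\ge1$.
If $i\le t/(2q)$, the first $i$ values of \eqref{eq:hazard} are each at most $2i/v$, and the claim follows by summing them.
If $i>t/(2q)$, then $4i^2/v>t/(1-q)\ge1$.
Consequently,
\begin{equation}\label{eq:abel}
\E e^{-\eps J}=(1-e^{-\eps})\sum_{i\ge1}e^{-\eps(i-1)}\Pr[J<i]\le\frac4v\cdot\frac{1+e^{-\eps}}{(1-e^{-\eps})^2}=O\Big(\frac1{\eps^2v}\Big).
\end{equation}
As $\E e^{-\eps J}\le1$, this completes the estimate of $\delta_+$.

Now suppose $q_{-\eps}>0$, and write $\bar q,\bar k,\bar g,\bar\theta$ for the quantities at $s=-\eps$.
The same calculation gives $\delta_-=f(\bar k)\,\E e^{-\eps\bar J}$, where $\Pr[\bar J\ge i]=\bar g(\bar k+i)/\bar g(\bar k)$.
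We have $I(-\eps)\ge I(\eps)$ and $1-\bar q\ge1-q$, so Lemma~\ref{lem:tilt} gives $f(\bar k)=O(f(k))$.
With $m=\bar k+i=t/\bar q+i+1-\bar\theta$,
\[
\Pr[\bar J=i\mid\bar J\ge i]=\frac{\bar qm-t}{m-t}\le\frac{\bar q\,(i+1)}{tu(-\eps)}=\frac{i+1}{tV(-\eps)}\le\frac{i+1}{v}.
\]
So $\Pr[\bar J<i]\le i^2/v$, and \eqref{eq:abel} holds for $\bar J$ as well.
Hence $\delta_-=O(\delta_+)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
The threshold $\tau=1$ has $\delta^*\ge\delta_+=p>\delta$, so we may assume $t\ge1$.
Let $x=tI(\eps)$ and $q=q_\eps$.
By Lemma~\ref{lem:rate}, $t\eps^2V(\eps)\le2x$, and so $t(1-q)\le2xq^2/\eps^2$.
Since $\eps/2\le q\le p+\eps$ by \eqref{eq:qbounds}, estimate \eqref{eq:sharp} gives
\[
\delta^*=\Omega\big(\min\{p,\eps\}\,e^{-x}(1+x)^{-3/2}\big).
\]
Thus $\delta^*\le\delta$ forces $x+\frac32\ln(1+x)\ge\Lambda-O(1)$.
Either $x\ge\Lambda$, or $\ln(1+x)\le\ln(2\Lambda)$, and the lower bound follows in both cases.

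For the upper bound, take $t=\lceil(\Lambda+C)/I(\eps)\rceil$, so that $x\ge\Lambda+C\ge1$.
If $p\le\eps$, then \eqref{eq:simple} suffices.
If $p>\eps$, then Lemma~\ref{lem:rate} and \eqref{eq:qbounds} give $t(1-q)\ge t(1-p)/e\ge2xp^2/(e\eps^2)$.
So \eqref{eq:sharp} gives $\delta^*=O(\eps e^{-x})$, which is at most $\delta$ for large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(ii)]
We first bound the tails of the $X_i$, for $t\ge1$ and $s>0$.
The event $\rho(N)\ge s$ is $N\le k_s$, which implies $N-\tau\le tu(s)$.
The event $\rho(N+1)\le-s$ is $Nq_{-s}\ge t$.
It is empty if $q_{-s}\le0$, and otherwise it implies $N-\tau\ge tu(-s)-1$.
Summing the first identity of \eqref{eq:tilt} over these ranges gives
\begin{equation}\label{eq:tails}
\Pr[\rho(N)\ge s]\le e^{-tI(s)},\qquad\Pr[\rho(N+1)\le-s]\le\frac{pe^s}{q_{-s}}\,e^{-tI(-s)}\quad(q_{-s}>0).
\end{equation}

\textbf{Upper bound on $\delta_{a,b}$.}
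By (i), $\delta_{a,b}(\eps)\le\Pr[\sum_iX_i>\eps]$.
Fix $\gamma>0$.
On this event, clip each $X_i$ to $[0,\eps]$ and round it down to a multiple $s_i$ of $\gamma$.
Then $\sum_is_i\ge\eps-\ell\gamma$, and $X_i\ge s_i$ whenever $s_i>0$.
The number of possible vectors $(s_i)$ does not depend on $\tau$.
So \eqref{eq:tails} and independence give $\delta_{a,b}(\eps)\le C_\gamma\, e^{-tI_{a,b}(\eps-\ell\gamma)}$, with $C_\gamma$ independent of $\tau$.
The function $I$ is continuous as a map into $[0,\infty]$, and the infimum may be restricted to the compact set $[0,\eps]^\ell$.
Hence $I_{a,b}(\eps-\ell\gamma)\to I_{a,b}(\eps)$ as $\gamma\to0$.

\textbf{Lower bound on $\delta_{a,b}$.}
Fix $s_i\ge0$ of finite cost with $\sigma=\sum_is_i>\eps$.
Such vectors approach the infimum, because $a\ge1$ allows us to increase $s_1$ slightly.
For $i\le a$, put $k_{s_i}$ items in bucket $i$ of $D$, and one fewer in $D'$.
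For $i>a$, put $k_{-s_i}$ items in bucket $i$ of $D'$, and one fewer in $D$.
Let $E$ be the event that exactly the first $a$ of these buckets are reported.
By Lemma~\ref{lem:ratio},
\[
F(k_s)\ge e^sF(k_s-1),\qquad\Pr[N\ge k_{-s}]\ge e^s\Pr[N>k_{-s}].
\]
So $E$ is at least $e^\sigma$ times as likely under $D$ as under $D'$.
Therefore
\[
\delta_{a,b}(\eps)\ge(1-e^{\eps-\sigma})\prod_{i\le a}f(k_{s_i})\prod_{i>a}f(k_{-s_i}).
\]
By Lemma~\ref{lem:tilt}, $f(k_s)=e^{-tI(s)-O(\ln\tau)}$ for each fixed $s$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(iii)]
Let $\mu^2=p^2/(t(1-p))$.
For $0<s\le p/2$, Lemma~\ref{lem:rate} gives $tI(\pm s)\ge s^2/(8\mu^2)$.
In this range $q_{-s}\ge1-e^{-p/2}\ge3p/8$, so $pe^s/q_{-s}\le5$.
Since $\rho(N+1)\le\rho(N)$, the bounds \eqref{eq:tails} show that both $Y=\rho(N)$ and $Y=\rho(N+1)$ satisfy
\[
\Pr[|Y|\ge s]\le6e^{-s^2/(8\mu^2)}\qquad(0<s\le p/2).
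\]
At $s=p/2$, the right side is $\eta=6e^{-t(1-p)/32}$.

Let $Y_i=X_i\mathbf 1[|X_i|<p/2]$.
These variables are independent, and they obey the displayed tail bound for all $s>0$.
By standard properties of sub-Gaussian variables \citep[Sections 2.5--2.6]{Ver}, $\E Y_i^2=O(\mu^2)$, and for an absolute constant $c>0$,
\[
\Pr\Big[\sum_i(Y_i-\E Y_i)\ge\eps/2\Big]\le2e^{-c\eps^2/(\ell\mu^2)} .
\]
To bound the means, let $P$ and $Q$ be the distributions of $Z_i$ under $D$ and $D'$, and let $G=\{z:|\rho(z)|<p/2\}$.
Using $y\le1-e^{-y}+y^2$ for $|y|\le1/2$, we get
\[
\E Y_i\le P(G)-Q(G)+\E Y_i^2\le\eta+O(\mu^2).
\]
For large enough $C$, the assumption on $t$ gives $\ell\eta\le\delta/2\le\eps/4$ and $\ell\mu^2\le\eps^2/(C\ln(1/\delta))$.
Hence $\sum_i\E Y_i\le\eps/2$, and
\[
\delta_{a,b}(\eps)\le\Pr\Big[\sum_iX_i>\eps\Big]\le\ell\eta+2e^{-c\eps^2/(\ell\mu^2)}\le\frac\delta2+2\delta^{cC}\le\delta .\qedhere
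\]
\end{proof}

\end{document}
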